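\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{Assignment of Equilibrium-Free Target Dynamics via Immersion and Invariance for Systems of Order at Least Seven}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Immersion and Invariance approach to orbital stabilization rests on a partial differential equation that has been solved for particular pairs of plant and target. We show that, for a broad class of plants, it can be solved for every sufficiently slow target without equilibria. Consider a smooth control-affine system of order $n\ge7$ that is strongly accessible at a point and stabilizable there by continuous periodic feedback. Assume that it has at least two inputs, or that its assignable equilibria have codimension at least three. Take any vector field on $\R^p$, $p<n$, and a compact set on which it does not vanish. Once the target is slowed down by a constant factor, a smooth \emph{static} feedback makes the closed loop, on an open set, smoothly conjugate to the product of a linear contraction and the target near the compact set. No slowing is needed if the plant has a linearly controllable equilibrium or bracket generating input fields. The result fails in general for $p=n$ and for targets with equilibria. The attraction is local, and the feedback is not given in closed form.
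\end{abstract}

\section{Introduction}

Immersion and Invariance (I\&I) \cite{AO} is a design method in which the desired behavior of a control system is specified by a target dynamics of lower order. One looks for a copy of the target inside the state space of the plant, and then for a feedback that makes this copy invariant and attractive. Ortega, Yi, Romero and Astolfi \cite{OYRA} observed that the target may be an oscillator, and so obtained a method for orbital stabilization. Their result is conditional. It assumes that the Francis--Byrnes--Isidori (FBI) equation has been solved and that the off-the-manifold coordinates have been stabilized, and they point out that this is done one case at a time.

This leaves open a basic question: \emph{which targets can be imposed on a given plant?} For linear plants and linear targets, the answer comes from pole placement \cite{WON}. The aim of this paper is to give a nonlinear counterpart for targets without equilibria. For plants of order $n\ge7$ that satisfy the stabilizability, accessibility and input conditions {\bf H1}--{\bf H3} below, every such target on a compact subset of $\R^p$ can be imposed exactly, after a constant change of time scale. The only restriction on $p$ is the one already present in \cite{OYRA}, namely $p<n$, and it cannot be removed. The target may be periodic, quasi-periodic or chaotic, and it need not have a phase variable. The plant may violate Brockett's condition \cite{BRO}. The proof reduces all targets to a single one, two identical harmonic oscillators at fixed energy.

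Explicit solutions of the FBI equation are known for classes of mechanical systems, with targets adapted to the plant; see \cite{SAR} for equilibria and \cite{ROM,RY} for oscillations. The same adaptation occurs with virtual holonomic constraints \cite{MC,SHI}. Arbitrary targets are treated by Kvalheim \cite{KVA}, who develops a construction of Koditschek. There the plant is fully actuated and has order $2p$. The immersion is prescribed, and for this immersion underactuation is shown to be an obstruction on manifolds of nonzero Euler characteristic. For a chain of integrators, the generic embedding theorems \cite{AEY,TAK} solve the FBI equation when $n\ge2p+1$. Time-varying feedback is used in \cite{AC} to realize diffeomorphisms and in \cite{AG} to realize transition matrices. A static feedback has no clock, and we are not aware of an earlier result that assigns arbitrary equilibrium-free targets of codimension one to underactuated plants.

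Several ideas used below come from elsewhere. Working along trajectories with controllable linearization is Coron's return method \cite{COR92,COR94}; see also \cite{SON}. The view of an underdetermined equation as a flexible one is Gromov's \cite{GRO}. We use a variant of Vaserstein's bounded factorization of matrices \cite{VAS}. That small perturbations of a trivial system contain arbitrary \emph{return maps} goes back to \cite{NRT} and was developed in \cite{TUR,BGH}. Lemma \ref{lem3} is an analogue for flows that may have no cross-section. Its proof amplifies a map by repeated conjugation, as in \cite{BGH} and in the study of distortion elements \cite{CF}.

Section \ref{sec2} states the results and derives them from three lemmas. Section \ref{sec3} contains applications and counterexamples, and Section \ref{sec4} lists what remains open. The lemmas are proved in the appendices.

\medskip
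\noindent{\bf Notation.} Maps are $C^\infty$ unless stated otherwise. The flow of a vector field $\alpha$ is $\alpha^t$, and $L_\alpha$ is the derivative along it. We set $r:=n-3$ and write $\BB_\rho$ for the open ball of radius $\rho$ about $0\in\R^r$. The Hopf field $H$ on $S^3\subset\mathbb C^2$ generates the flow $w\mapsto e^{it}w$. The field $(H,0)$ on $S^3\times\BB_\rho$ is also denoted by $H$.

\section{Problem Formulation and Main Result}\label{sec2}

Consider the plant
\begin{equation}\label{sys}
\dot x=f(x)+g(x)u,
\end{equation}
where $x$ ranges over an open set $\cX\subset\R^n$ and $g=[g_1\cdots g_m]$ has rank $m<n$. Let $\alpha$ be a vector field on $\R^p$ and let $\Xi\subset\R^p$ be compact. We say that $\alpha$ is \emph{assignable on $\Xi$} if there exist an open set $U\supset\Xi$, a ball $Z$ about $0\in\R^{n-p}$, a diffeomorphism $\Pi$ of $U\times Z$ onto an open subset of $\cX$, a number $\mu>0$ and a feedback $v:\cX\to\R^m$ such that, in the coordinates $x=\Pi(\xi,z)$, the system $\dot x=f(x)+g(x)v(x)$ reads
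\begin{equation}\label{nf}
\dot\xi=\alpha(\xi),\qquad \dot z=-\mu z .
\end{equation}

\begin{proposition}\label{pro1}
Let $n\ge7$ and suppose that \eqref{sys} satisfies the following conditions at a point $x_\star$.
\begin{itemize}
\item[\bf H1] (Stabilizability) A continuous feedback $\kappa(t,x)$, periodic in $t$, makes $x_\star$ a locally uniformly asymptotically stable equilibrium. Static feedback is a special case.
\item[\bf H2] (Strong accessibility) Put $\cZ_0:=\{g_1,\dots,g_m\}$ and
\[
\cZ_{j+1}:=\cZ_j\cup\{[f,X],[g_1,X],\dots,[g_m,X]: X\in\cZ_j\}.
\]
The fields of some $\cZ_j$ span $\R^n$ at $x_\star$.
\item[\bf H3] (Inputs) Either $m\ge2$, or near $x_\star$ the set $\{x: f(x)\in\operatorname{im}g(x)\}$ is contained in a countable union of submanifolds of codimension at least three.
\end{itemize}
Let $p<n$, and let $\alpha$ be any vector field on $\R^p$ that does not vanish on the compact set $\Xi$. Then $\varepsilon\alpha$ is assignable on $\Xi$ for all sufficiently small $\varepsilon>0$.
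\end{proposition}

The proof needs some terminology. A \emph{solution} for a vector field $\alpha$ on a manifold $N$ is a pair $(\pi,c):N\to\cX\times\R^m$ that satisfies the FBI equation
\begin{equation}\label{fbi}
L_\alpha\pi=f(\pi)+g(\pi)c .
\end{equation}
The map $\pi$ need not be injective. The linearization of \eqref{fbi} is
\begin{equation}\label{lin}
L_\alpha\delta=A\delta+B\nu,\qquad A:=Df(\pi)+\sum_i c_iDg_i(\pi),\quad B:=g(\pi).
\end{equation}
Along each orbit of $\alpha$ this is a time-varying linear system with input $\nu$. An \emph{arc} is an injective piece of an orbit, defined on a compact time interval. A solution is \emph{controllable at $\xi$} if $\xi$ is interior to an arc on which \eqref{lin} is controllable. It is \emph{controllable} if this holds at every point. A \emph{test solution} is a controllable solution for $\omega H$ on $S^3$, for some $\omega>0$, whose velocity $f(\pi)+g(\pi)c$ is nowhere zero.

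The following three lemmas are proved in Appendices \ref{appB}, \ref{appC} and \ref{appD}. The second turns a test solution into an open set of assignable dynamics. The third, which does not involve the plant, shows that this open set contains every slow target.

\begin{lemma}\label{lem1}
Under {\bf H1}--{\bf H3} there is a test solution with values in any given neighborhood of $x_\star$.
\end{lemma}

\begin{lemma}\label{lem2}
Let $n\ge7$, let {\bf H2} hold at every point of $\cX$, and suppose there is a test solution with speed $\omega$. Then there are $\rho,\delta_0>0$ and a compact set $\cX_0\subset\cX$ with the following property. Let $W$ be a compactly supported vector field on $P:=S^3\times\BB_\rho$ with $\|W\|_{C^1}<\delta_0$. Then every plant within $\delta_0$ of $(f,g)$ in $C^1(\cX_0)$ has a controllable solution $(\pi,c)$ for $\omega(H+W)$ such that $\pi:P\to\inte\cX_0$ is an embedding.
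\end{lemma}

\begin{lemma}\label{lem3}
Let $n\ge7$ and $\rho>0$, and let $\alpha$ be a vector field on $\R^{n-1}$ that does not vanish on the compact set $\Xi$. There is an open set $U\supset\Xi$ such that, for all small $\varepsilon>0$, some embedding $j_\varepsilon:S^1\times U\to S^3\times\BB_\rho$ carries the field $(0,\varepsilon\alpha)$ to $H+W_\varepsilon$. Here $W_\varepsilon$ is a compactly supported field on $S^3\times\BB_\rho$ with
\[
\|W_\varepsilon\|_{C^1}=O(\varepsilon\log^2\varepsilon).
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{pro1}]
Shrink $\cX$ so that {\bf H2} holds everywhere. By Lemma \ref{lem1}, Lemma \ref{lem2} applies. Apply Lemma \ref{lem3} to the field $(\alpha,0)$ on $\R^p\times\R^{n-1-p}$ and the set $\Xi\times\{0\}$. For all small $\varepsilon$ we have $\|W_\varepsilon\|_{C^1}<\delta_0/2$.

Let $z$ consist of the last $n-1-p$ coordinates and the angle on $S^1$, taken near zero. In the coordinates $(\xi,z)$ provided by $j_\varepsilon$, the field $H+W_\varepsilon$ is $(\varepsilon\alpha(\xi),0)$. Add to $W_\varepsilon$ the field $(0,-\mu z/\omega)$, multiplied by a cutoff that equals one near $\Xi\times\{0\}$. For small $\mu>0$ the sum $W$ satisfies $\|W\|_{C^1}<\delta_0$.

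Let $(\pi,c)$ be given by Lemma \ref{lem2}. Since $\dim P=n$, the set $\pi(P)$ is open. Put $\Pi:=\pi\circ j_\varepsilon$, and let $v$ agree with $c\circ\pi^{-1}$ on a sufficiently large compact subset of $\pi(P)$. Near $\Xi\times\{0\}$ the closed loop is $\dot\xi=\omega\varepsilon\alpha(\xi)$, $\dot z=-\mu z$. As $\omega$ is fixed, this proves the claim.
\end{proof}

The same argument gives a necessary and sufficient condition. Call an assignment \emph{controllable} if every point of $\Pi(\Xi\times\{0\})$ is interior to an arc of the closed loop along which the linearization of \eqref{sys} is controllable.

\begin{proposition}\label{pro2}
Let $n\ge7$ and let {\bf H2} hold at every point of $\cX$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $p<n$, every $\alpha$ on $\R^p$ and every compact $\Xi$ on which $\alpha$ does not vanish, $\varepsilon\alpha$ has a controllable assignment on $\Xi$ for all small $\varepsilon>0$.
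\item[(ii)] There is a test solution.
\end{itemize}
\end{proposition}

\begin{proof}
The proof of Proposition \ref{pro1} used {\bf H1} and {\bf H3} only to obtain (ii), and the solution in Lemma \ref{lem2} is controllable. Hence (ii) implies (i). Conversely, apply (i) to $\dot\xi=i\xi$ on $\mathbb C^2=\R^4$ with $\Xi=S^3$, and restrict $(\Pi,v\circ\Pi)$ to $S^3\times\{0\}$. The velocity does not vanish because $\Pi$ is a diffeomorphism.
\end{proof}

For two standard classes of plants, the target can run at its own speed.

\begin{proposition}\label{pro3}
Let $n\ge7$. Suppose that
\begin{itemize}
\item[(a)] the linearization of \eqref{sys} at some equilibrium pair $(x_\star,u_\star)$ is controllable, or
\item[(b)] the Lie algebra generated by $g_1,\dots,g_m$ has rank $n$ at some point $x_\star$.
\end{itemize}
Then every vector field on $\R^p$, $p<n$, is assignable on every compact set on which it does not vanish.
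\end{proposition}

\begin{proof}
We introduce the time $\tilde t=Mt$ and let $M\to\infty$.

In case (a), move the equilibrium to the origin and put the linearization in Brunovsk\'y form, with chains $x_{i,1},\dots,x_{i,k_i}$ driven by $u_i$. Set $x_{i,j}=M^{j-3n}\tilde x_{i,j}$ and $u_i=M^{k_i+1-3n}\tilde u_i$. The linear part is unchanged, and the remaining terms are $O(M^{-n-1})$ in $C^1$ on compact sets. The limit plant is linear and controllable, so it satisfies {\bf H1} and {\bf H2}. It satisfies {\bf H3} because for $m=1$ its assignable equilibria form a line.

In case (b), set $u=M\tilde u$. The plant becomes $(f/M,g)$, which tends to $(0,g)$. The limit satisfies {\bf H2} and has $m\ge2$. It satisfies {\bf H1} by Coron's theorem that a driftless bracket generating system is asymptotically stabilizable by smooth periodic feedback \cite{COR92}, applied on a small ball about $x_\star$.

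Apply Lemmas \ref{lem1} and \ref{lem2} to the limit plant. The proof of Proposition \ref{pro1} then gives $\varepsilon_0$ and $M_0$ such that $\varepsilon\alpha$ is assignable for the rescaled plant whenever $\varepsilon\le\varepsilon_0$ and $M\ge M_0$. Take $\varepsilon=1/M$ with $M$ large, and return to the time $t$.
\end{proof}

\begin{remark}
The form \eqref{nf} contains all the data of an I\&I design. The immersion is $\Pi(\cdot,0)$, and the off-the-manifold coordinate is the $z$-component of $\Pi^{-1}$. If $\Xi$ is forward invariant, then so is $\Pi(\Xi\times Z)$, and Assumptions A2--A4 of \cite{OYRA} hold on this set. Moreover, $x(t)-\Pi(\xi(t),0)\to0$ exponentially. Each closed-loop trajectory thus approaches one particular target trajectory, even when the target is undamped or chaotic.
\end{remark}

\begin{remark}
The rate $\mu$ may be small, but the transverse linearization can be made as fast as desired if exact decoupling is given up. Take a controllable assignment with $\Xi$ forward invariant. An additional input $\nu$ gives the transverse linearization $\dot z=-\mu z+b(\xi)\nu$. For $\ell$ large and any $\lambda>0$, the Gramian
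\[
\Gamma(\xi):=\int_0^\ell e^{-2\lambda t}(1-t/\ell)\,(bb^\top)(\alpha^t\xi)\,dt
\]
is positive definite and satisfies $L_\alpha\Gamma\ge2\lambda\Gamma-bb^\top$. With $\nu=-b^\top\Gamma^{-1}z$, the function $z^\top\Gamma^{-1}z$ therefore decays at least at the rate $2\lambda$ along this linearization.
\end{remark}

\section{Examples}\label{sec3}

The first two examples apply Proposition \ref{pro3}. The last two show which hypotheses cannot be dropped. Throughout, $n\ge7$.

\subsection{Chain of integrators}

For the plant $y^{(n)}=u$, every solution of \eqref{fbi} has the form $\pi=(y,L_\alpha y,\dots,L_\alpha^{n-1}y)$. Taking $n=p+1$ in Proposition \ref{pro3} gives the following statement. \emph{If $p\ge6$ and $\alpha$ does not vanish on the compact set $\Xi\subset\R^p$, there is a scalar function $y$ such that $(y,L_\alpha y,\dots,L_\alpha^py)$ embeds a neighborhood of $\Xi$ in $\R^{p+1}$.} Every such flow is thus a subsystem of a scalar differential equation of order $p+1$. The bound $2p+1$ of \cite{AEY,TAK} concerns generic outputs, whereas here the output is designed.

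\subsection{Underactuated mechanical systems}

Consider a mechanical system with $d\ge4$ degrees of freedom and a linearly controllable equilibrium. One actuator is enough, and no structure of the inertia matrix is required. By Proposition \ref{pro3}, any target on $\R^{2d-1}$ can be assigned on any compact set free of equilibria. For instance, three copies of the oscillator used for the power converter in \cite{OYRA}, with prescribed rationally independent frequencies, give an exponentially attracting quasi-periodic three-torus. The suspension of a Plykin map in $\R^3$ gives a hyperbolic strange attractor.

\subsection{Nonholonomic chained system}

The system
\[
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_i=x_{i-1}u_1\quad(3\le i\le n)
\]
satisfies {\bf H1}--{\bf H3} and condition (b) of Proposition \ref{pro3}. Its velocity is never a nonzero multiple of the last coordinate vector. By Brockett's condition \cite{BRO}, no smooth static feedback creates an asymptotically stable equilibrium. Hence $-\varepsilon\xi$ is not assignable on $\{0\}$, and equilibria must be excluded.

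The bound $p<n$ is also sharp. Suppose that $-\varepsilon\xi$ were assignable on $S^{n-1}\subset\R^n$, with no $z$-variable. The closed-loop field would be transverse to an embedded sphere. This sphere bounds a region of Euler characteristic one, so the direction of the field has degree $\pm1$ on it. But the direction omits a value and therefore has degree zero. For even $n$ the same argument excludes $\varepsilon i\xi$. This field leaves the sphere invariant and is homotopic to $-\xi$ through nonvanishing fields.

\subsection{A single-input system}

Consider
\[
\dot x_1=u,\qquad\dot x_i=x_1^{2i-3}\quad(2\le i\le n).
\]
Condition {\bf H2} holds at the origin, and so does {\bf H1}. Indeed, let $x_1(t)$ be nonconstant, vanish at the ends of a time interval, and be odd about its midpoint. This gives a loop at the origin with controllable linearization. By the implicit function theorem and homogeneity, nearby states can be steered to the origin in any positive time, by inputs that depend continuously on the state and vanish with it. Together with {\bf H2} and $n\ge4$, this implies stabilizability by continuous periodic feedback \cite{COR95}.

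However, the Hopf flow cannot be assigned at any speed. Suppose that $(\pi,c)$ is a solution for $\omega H$ with nowhere zero velocity, and put $y:=\pi_1$. Then $(y,\dot y)$ maps $S^3$ to $\R^2\setminus\{0\}$. Since $y=\dot\pi_2$, the function $y$ has a zero on each orbit. At each zero, the curve $(y,\dot y)$ crosses the vertical axis clockwise. Its winding number along an orbit is therefore nonzero, which is impossible because $S^3$ is simply connected. Thus {\bf H3} cannot be omitted.

\section{Concluding remarks}\label{sec4}

For plants of order at least seven that satisfy {\bf H1}--{\bf H3}, the FBI equation excludes no slow, equilibrium-free target on a compact subset of $\R^p$, $p<n$. This is an existence result. The immersion is produced by the proof and cannot be prescribed, and we give no lower bound on the size of the domain of attraction.

Three questions remain open. The first is the case $n\le6$, which includes the four examples of \cite{OYRA}. We need $n\ge7$ to embed $S^3$ by general position. The second is whether slowing down is ever necessary under {\bf H1}--{\bf H3}. The third is the single-input case with assignable equilibria of codimension two.

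\appendix

\section{Preliminary lemmas}\label{appA}

A \emph{flow box} is an embedding $(s,t)\mapsto\alpha^t(s)$ of $D\times J$, where $D$ is a closed disc of codimension one transverse to $\alpha$ and $J$ is a compact interval. We often use the following fact. Suppose a linear system depends on a parameter $s$ and is controllable on $J$ at $s_0$. Then there is $V\in C_c^\infty(\inte J;\R^{m\times n})$ such that, for $s$ near $s_0$, the state reached from zero with the input $V(t)q$ is an invertible linear function of $q\in\R^n$. General position, isotopy extension and uniqueness of tubular neighborhoods are used as in \cite{HIR}.

\begin{lemma}\label{lem4}
Let $\alpha$ be nonzero on a compact set $\Xi\subset N$. There is a finite union $D$ of disjoint closed transverse discs such that every orbit through $\Xi$ meets $\inte D$. There are also $\chi\in C_c^\infty(N)$, equal to one near $\Xi$, and $\psi\in C_c^\infty(\inte D)$ with the following property. For all small $\tau$ and all $\sigma\in C_c^\infty(0,\tau)$ with $\int\sigma=1$, the equation
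\begin{equation}\label{coh}
L_\alpha\varphi=\chi-\psi(s)\sigma(t)
\end{equation}
has a solution $\varphi\in C_c^\infty(N)$. The last term is defined on the boxes $D\times[0,\tau]$ and extended by zero.
\end{lemma}

\begin{proof}
Take finitely many flow boxes $O\times J$ and compact sets $C\subset\inte O$ such that the sets $C\times\inte J$ cover $\Xi$. Treat the boxes one at a time. The discs already chosen meet each segment $\{s\}\times J$ in a finite set. So each $s\in C$ has a closed disc neighborhood $D'\subset\inte O$ such that $D'\times\{t'\}$ misses those discs for an interval of levels $t'\in\inte J$. Cover $C$ by the interiors of finitely many $D'$, choose distinct levels, and add these discs to the collection.

For each disc choose $\chi'\in C_c^\infty(\inte D'\times\inte J)$, so that the sum $\chi$ of these functions equals one near $\Xi$. Put $\psi'(s):=\int\chi'(s,t)\,dt$. For small $\tau$, the function $\chi'-\psi'(s)\sigma(t-t')$ is supported inside the box and has zero integral on each segment. Its primitive in $t$ therefore has compact support. Summing over the discs gives \eqref{coh}.
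\end{proof}

Let $T$ be the period of $\omega H$. A sequence of maps $\eta_k$ on $S^3$ is \emph{weakly null} if it is uniformly bounded and its integrals over orbit segments of duration at most $T$ tend to zero uniformly. Integration by parts shows that this property survives multiplication by functions that are uniformly bounded and uniformly Lipschitz along orbits.

\begin{lemma}\label{lem5}
Let $(\pi,c)$ be a solution for $\alpha$ on $N$ that is controllable at each point of a compact set $\Xi$.
\begin{itemize}
\item[(a)] Let $\alpha_k\to\alpha$ and $(f_k,g_k)\to(f,g)$ in $C^1$ on suitable fixed compact subsets of $N$ and $\cX$. For large $k$, the plant $(f_k,g_k)$ has a solution for $\alpha_k$ on a fixed neighborhood of $\Xi$. These solutions tend to $(\pi,c)$ in $C^1$.
\end{itemize}
Suppose now that $N=\Xi=S^3$ and $\alpha=\omega H$.
\begin{itemize}
\item[(b)] If $\eta_k$ is weakly null, then for large $k$ there are controllable solutions $(\pi_k,c_k)$ with $\pi_k-\pi\to0$ and $c_k-c-\eta_k\to0$ uniformly. The transition matrices of \eqref{lin} converge uniformly on bounded time intervals.
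\item[(c)] Given finitely many solutions $(\delta_j,\nu_j)$ of \eqref{lin}, there is a smooth family of solutions $(\pi_a,c_a)$, for small $a$, with $(\pi_0,c_0)=(\pi,c)$ and $\partial_{a_j}(\pi_a,c_a)|_{a=0}=(\delta_j,\nu_j)$.
\end{itemize}
\end{lemma}

\begin{proof}
Around each point of $\Xi$ choose a flow box $D\times[0,\ell]$, a matrix $V(t)$ as above that works for all $s\in D$, and a cutoff $\chi(s,t)$. The cutoff is supported in the interior of the box and equals one near the point. Keep finitely many boxes such that the sets $\inte\{\chi=1\}$ cover $\Xi$.

Let $(\pi',c')$ be an approximate solution for data $\alpha',f',g'$, with residual
\[
R:=L_{\alpha'}\pi'-f'(\pi')-g'(\pi')c'.
\]
In the box generated from $D$ by the flow of $\alpha'$, solve
\begin{equation}\label{cor}
\dot x=f'(x)+g'(x)\big(c'+V(t)q\big)+(1-\chi)R,\qquad x(s,0)=\pi'(s,0),
\end{equation}
and determine a small $q=q(s)$ from the condition $x(s,\ell)=\pi'(s,\ell)$. For the unperturbed data, $q=0$ is a solution and $\partial x(s,\ell)/\partial q$ is invertible. So $q(s)$ exists, is unique and is smooth whenever the endpoint equation is $C^1$-close in $q$ to the unperturbed one, uniformly in $s$.

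By uniqueness, $q=0$ near $\partial D$, and $(x,c'+Vq)$ agrees with $(\pi',c')$ near the whole boundary of the box. We obtain a new smooth pair whose residual is $(1-\chi)R$. After all the boxes have been treated, the residual vanishes near $\Xi$. It remains to check in each case that the steps can be carried out.

For (a), start from $(\pi,c)$, whose residual tends to zero in $C^1$. The flow boxes converge in $C^1$. So do the right-hand side of \eqref{cor} and its solutions, as functions of $(s,t,q)$. Hence $q_k\to0$ in $C^1$. The new pair again tends to $(\pi,c)$ in $C^1$, with residual tending to zero in $C^1$, so the next step applies.

For (b), start from $(\pi,c+\eta_k)$. At each step $\pi'\to\pi$ uniformly, while $c'-c$ and $R$ are weakly null. Equation \eqref{cor} and its variational equation are affine in $c'$ and $R$. Integration by parts and Gronwall's inequality show that their solutions converge uniformly. Hence $q_k\to0$ uniformly. The same argument gives convergence of the transition matrices, and so controllability persists.

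For (c), start from $(\pi,c)+\sum_ja_j(\delta_j,\nu_j)$. The residual and its first derivatives in $a$ vanish at $a=0$. Each step is smooth in $a$, and by Gronwall's inequality it changes the pair by $O(\sup|R|)=O(|a|^2)$.
\end{proof}

Let $0<\tau<T/2$. A solution for $\omega H$ is \emph{$\tau$-controllable} if \eqref{lin} is controllable on every arc of duration $\tau$. This property persists under uniformly small changes of $(\pi,c)$.

\begin{lemma}\label{lem6}
Let {\bf H2} hold at every point of $\cX$.
\begin{itemize}
\item[(a)] Every controllable solution for $\omega H$ is a uniform limit of $\tau$-controllable ones.
\item[(b)] From any initial state and for all small $\tau$, there are inputs in $C_c^\infty(0,\tau)$ of arbitrarily small supremum norm whose trajectory has controllable linearization on $[0,\tau]$.
\item[(c)] For a $\tau$-controllable solution and $w\in S^3$, equation \eqref{lin} has a solution with any prescribed value $(\delta(w),\nu(w))$. It can be supported in an arbitrarily thin flow box around the arc of duration $2\tau$ centered at $w$.
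\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose finitely many boxes $D\times J$ and compact sets $D'\subset\inte D$ such that every arc of duration $\tau$ contains a segment $\{s\}\times J$ with $s\in D'$. By persistence, it suffices to obtain controllability on these segments for one box at a time.

Say that the solution has \emph{depth at most $j$} if the following holds. For every $s\in D'$ and every nonzero solution of $\dot\lambda=-\lambda A$ along the segment, some $X\in\cZ_j$ has $\lambda X(\pi)\not\equiv0$. The depth is finite by {\bf H2} and compactness. Depth zero means controllability. We show how to lower the depth from $j+1$ to $j$, using the identity
\begin{equation}\label{der}
\frac{d}{dt}\big(\lambda X(\pi)\big)=\lambda\Big([f,X]+\sum_ic_i[g_i,X]\Big)(\pi).
\end{equation}

Consider a pair consisting of $s\in D'$ and a unit initial covector. Either $\lambda X(\pi)\not\equiv0$ for some $X\in\cZ_j$, or, for some $X\in\cZ_j$ and some time, the right-hand side of \eqref{der} is a nonzero affine function of $c$. In the second case it is nonzero at $c+\eta$ for some arbitrarily small $\eta\in\R^m$. Each alternative persists for nearby pairs and nearby times. Cover the pairs by finitely many compact sets, on each of which one alternative holds. For the sets of the second kind, choose small vectors $\eta^l$ and \emph{distinct} times $t_l\in\inte J$. Put
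\[
\eta_k(s,t):=\beta(s)\sum_l\zeta\big(k(t-t_l)\big)\eta^l,
\]
where $\beta$ and $\zeta$ are cutoffs with values in $[0,1]$, $\beta=1$ on $D'$ and $\zeta(0)=1$. This sequence is weakly null and uniformly small. For the solutions of Lemma \ref{lem5}(b) with $k$ large, the first alternative persists, and in the second the derivative \eqref{der} is nonzero at $t_l$. The depth is now at most $j$.

(b) Apply the same induction to the single trajectory with zero input. No correction at the endpoint is needed.

(c) Give $\nu$ the prescribed value at $w$ by a bump function. Then add inputs compactly supported in the two open halves of the arc. The first steers $\delta$ from zero to the prescribed value, and the second steers it back to zero. Do this smoothly in the transverse variable $s$, and multiply by a cutoff in $s$.
\end{proof}

\section{Proof of Lemma \ref{lem1}}\label{appB}

\emph{Step 1: an input that erases the initial state.} All balls in this step are centered at $x_\star$. Let $\cB$ be a small closed ball on a neighborhood of which {\bf H2} and {\bf H3} hold, and put $\bar\kappa:=2+\sup_{\R\times\cB}|\kappa|$. Choose a closed ball $\cB_0$ such that all solutions under $\kappa$ that start in $\cB_0$, at any time, stay in $\frac12\cB$ and converge uniformly to $x_\star$. Choose $\tau$ so small that inputs bounded by $\bar\kappa$ cannot take the state from $\frac12\cB_0$ out of $\cB_0$ in time $3\tau$.

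By Lemma \ref{lem6}(b) and the implicit function theorem, there are a ball $\cB_1\subset\frac12\cB_0$, a point $x_1$ and inputs $\bar u(t,x^0)$ with the following properties. They are smooth in $(t,x^0)$, bounded by one, and supported in a fixed compact subinterval of $(0,\tau)$. They steer each $x^0\in\cB_1$ to $x_1$ in time $\tau$, with controllable linearization. Choose $\tau'\le\tau$ so that inputs bounded by $\bar\kappa$ cannot take the state from $\frac12\cB_1$ out of $\inte\cB_1$ in time $\tau'$.

Let $T_0$ be a time after which all solutions from $\cB_0$ lie in $\frac14\cB_1$. Replace $\kappa$ by a sufficiently close smooth periodic approximation. By the Arzel\`a--Ascoli theorem, its solutions from $\cB_0$ stay in $\cB$ during a time $2T_0$, and lie in $\frac12\cB_1$ at elapsed times between $T_0$ and $2T_0$. By iteration, they lie in $\frac12\cB_1$ at all later times as well.

\medskip
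\emph{Step 2: a controllable solution.} Apply Lemma \ref{lem4} to $H$ on $S^3$, so that $\chi=1$. Choose $\beta\in C_c^\infty(\inte D;[0,1])$ such that every orbit meets $\inte\{\beta=1\}$. For small $\omega$, the boxes $D\times[-\tau',\tau+\tau']$ of $\omega H$ are disjoint, and every orbit takes longer than $T_0$ to pass from one to the next. By \eqref{coh}, there is a function $\vartheta:S^3\to\R$ with $L_{\omega H}\vartheta=1$ outside the boxes. It will serve as the clock of $\kappa$.

Let $\zeta\in C_c^\infty((-\tau',\tau+\tau');[0,1])$ equal one on $[0,\tau]$. Along the orbits of $\omega H$, drive the plant by $u=\kappa(\vartheta,x)$ outside the boxes, and inside them by
\[
u=\big(1-\beta(s)\zeta(t)\big)\kappa(\vartheta,x)+\beta(s)\,\bar u\big(t,x|_{t=0}\big).
\]
A state that enters a box in $\frac12\cB_1$ lies in $\cB_1$ at $t=0$. It leaves the box in $\cB_0$ and enters the next box in $\frac12\cB_1$. If $\beta(s)=1$, it equals $x_1$ at $t=\tau$.

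Given $w\in S^3$, go back along its orbit to a point $(s,\tau)$ with $s\in\inte\{\beta=1\}$. Start there at $x_1$ and integrate up to $w$. Let $\pi(w)$ and $c(w)$ be the resulting state and input. They do not depend on the starting point, because an earlier start also gives $x_1$ at the later one. They are smooth in $w$, because nearby points can use the same box. So $(\pi,c)$ is a solution with $\pi(S^3)\subset\cB$. Every orbit contains a short arc on which \eqref{lin} is controllable, and every point is interior to an arc containing such a short arc. Hence the solution is controllable.

\medskip
\emph{Step 3: nonvanishing velocity for $m\ge2$.} Let $L_H\varphi=1-\psi\sigma$ as in \eqref{coh}. Let $\varphi_1$ be a function equal to the box coordinate $t$ near the support of $\psi\sigma$. Then $\eta:=(L_H\varphi,L_H\varphi_1,0,\dots,0)\in\R^m$ is nowhere zero and has zero mean on each orbit. Put
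\[
\eta_k(w_1,w_2):=C\,\eta\left(\frac{(w_1^k,w_2^k)}{|(w_1^k,w_2^k)|}\right).
\]
Along orbits, $\eta_k$ has period $T/k$ and zero mean, so it is weakly null. Since $g$ has full rank, we can fix $C$ so that $|g(\pi)\eta_k|\ge1+|f(\pi)+g(\pi)c|$ for all $k$. For large $k$, Lemma \ref{lem5}(b) gives a test solution.

\medskip
\emph{Step 4: nonvanishing velocity for $m=1$.} By {\bf H3}, the set $\{(x,u):f(x)+g(x)u=0\}$ lies in a countable union of submanifolds of $\R^{n+1}$ of codimension at least four. Lemmas \ref{lem6}(a), \ref{lem6}(c) and \ref{lem5}(c), together with compactness, give a family of controllable solutions such that $a\mapsto(\pi_a(w),c_a(w))$ is a submersion for all $w$ and all small $a$. Since $\dim S^3=3$, Sard's theorem shows that almost every member of the family avoids that set. \qed

\section{Proof of Lemma \ref{lem2}}\label{appC}

We first embed the test solution. We then use feedback to make the linearized flow around it trivial, and finally thicken it to dimension $n$.

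\medskip
\emph{Step 1: for every small $\tau$ there is an embedded $\tau$-controllable solution for $\omega H$.}
The velocity is nowhere zero. So there is $\tau_0>0$ such that velocities at points of an orbit at most $\tau_0$ apart in time have positive inner product. This persists under uniformly small changes of $(\pi,c)$, and it implies that $\pi$ separates any two such points. By Lemma \ref{lem6}(a), we may assume that the solution is $\tau$-controllable with $\tau\le\tau_0$.

Suppose that $D\pi(w)e=0$ for a unit tangent vector $e$. Then $e$ is not parallel to $H$, so some function $h(s)$ of the transverse variable has $h(w)=0$ and $Dh(w)e=1$. Multiplying a solution from Lemma \ref{lem6}(c) by $h$ gives another solution of \eqref{lin}, and $D(h\delta)(w)e=\delta(w)$ is arbitrary. By compactness and Lemma \ref{lem5}(c), there is a family of solutions such that $(a,w,e)\mapsto D\pi_a(w)e$ is transverse to zero for small $a$. The unit tangent bundle of $S^3$ has dimension $5<n$. Hence $\pi_a$ is an immersion for almost all small $a$.

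For an immersion, the pairs $w\ne w'$ with $\pi(w)=\pi(w')$ form a compact set, and the double points of $C^1$-close maps lie near this set. For such a pair, $w'$ is not on the arc of duration $2\tau$ centered at $w$. Lemma \ref{lem6}(c) therefore gives variations with $\delta(w)$ arbitrary and $\delta(w')=0$. The same transversality argument removes all double points, because $6<n$.

\medskip
\emph{Step 2: a bounded factorization.} Put $\cT:=\R^3\times\{0\}\subset\R^n$ and
\[
\cG:=\{G\in GL(n):\det G>0,\ G|_{\cT}=\mathrm{id}\}.
\]
A map into $\cG$ is \emph{compactly supported} if it equals $I$ outside a compact set. We claim that there is a fixed finite list of vectors $d_j\notin\cT$ and covectors $\ell_j$ vanishing on $\cT$, $1\le j\le M$, such that every compactly supported $G:\R^2\to\cG$ factors as
\begin{equation}\label{fac}
G(s)=\exp\big(a_M(s)d_M\ell_M\big)\cdots\exp\big(a_1(s)d_1\ell_1\big),\qquad a_j\in C_c^\infty(\R^2).
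\end{equation}

By Gram--Schmidt, $G$ is the product of an upper triangular map in $\cG$ with positive diagonal and a map $O$ into $SO(r)$. Both are compactly supported. The first is a product, in a fixed order, of factors $\exp(a\,e_ie_j^\top)$ with $j>3$ and $a\in C_c^\infty$, where $e_i$ are the coordinate vectors.

We contract $O$ through compactly supported maps, with speed bounded in terms of $r$ only. If $r\ge4$, the first column $y(s)=O(s)e$ omits some point $-q$ of $S^{r-1}$. For $y\ne-q$, let $\exp X(y)$ be the shortest rotation that takes $y$ to $q$. The map $X$ is smooth and bounded. The homotopy
\[
\exp(-\lambda X(e))\,\exp\big(\lambda X(y(s))\big)\,O(s),\qquad0\le\lambda\le1,
\]
is compactly supported, has bounded speed, and ends in $SO(r-1)$. When $SO(3)$ is reached, lift the map to the unit quaternions. The lift can be taken equal to $1$ outside a large disc, and it omits a point. Contract it along geodesics to the antipode of that point, and divide by the path followed by $1$.

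Subdividing this homotopy writes $O$ as a product of a bounded number of compactly supported maps close to $I$. Each of these is a product of factors $\exp(a\,e_ie_j^\top)$ with $i,j>3$, because such products give a chart of $GL(r)$ at $I$. Finally, for $i\le3$ choose $l>3$ with $l\ne j$, and use
\[
\exp(a\,e_ie_j^\top)=\exp\big(a(e_i+e_l)e_j^\top\big)\exp(-a\,e_le_j^\top).
\]
This proves \eqref{fac}.

\medskip
\emph{Step 3: a block with arbitrary transition matrix.} Consider $\dot\delta=b(s,t)\nu$, with $s$ near $s_0\in\R^2$. Suppose that the time interval $J$ consists of $4M+1$ consecutive windows, on each of which the system is controllable. We use feedback $\nu=k(s,t)\delta$, where $k$ vanishes on $\cT$ and for $t$ near the ends of $J$. The transition matrices then lie in $\cG$.

We claim that there is a gain $k_0$, defined for $s$ near $s_0$ and with transition matrix $\Phi_0(s,t)$, such that the following holds. For every open square $\mathcal O$ in this neighborhood and every compactly supported $G:\mathcal O\to\cG$, a change of $k_0$ with compact support in $\mathcal O\times\inte J$ multiplies the transition matrix over $J$ on the right by $G(s)$.

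We construct $k_0$ successively in $j$, using four windows each time, so that
\begin{equation}\label{ali}
\Phi_0(s,t_j)d_j=b(s,t_j)u_j
\end{equation}
for some $t_j$ inside the fourth window and some $u_j\in\R^m$. By controllability we can choose $t_j,u_j$ with $b(s_0,t_j)u_j\notin\cT$. In the second window, steer the current value of $\Phi_0d_j$, which is not in $\cT$, to $b(s,t_j)u_j$. Translate this path by a small vector $q$, using the first window to add $q$ and the third to remove it. Since $\cT$ has codimension at least two, for almost every small $q$ the whole path $\delta(s,t)$ avoids $\cT$ at $s_0$, and hence for nearby $s$. Let $\nu$ be its input and let $\bar\delta$ be its orthogonal projection on $\cT^\perp$. Then $k_0:=\nu\bar\delta^\top/|\bar\delta|^2$ gives \eqref{ali}.

Now factor $G$ as in \eqref{fac}, identifying $\mathcal O$ with $\R^2$. Put
\[
k:=k_0+\sum_ja_j(s)\,\zeta_h(t-t_j)\,u_j\ell_j\Phi_0^{-1},
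\]
where $\zeta_h\ge0$ is a bump of width $h$ and integral one. Writing the transition matrix as $\Phi_0\tilde G$, we get
\[
\partial_t\tilde G=\sum_ja_j\,\zeta_h(t-t_j)\,(\Phi_0^{-1}bu_j)\,\ell_j\,\tilde G .
\]
By \eqref{ali}, the final value of $\tilde G$ tends uniformly to $G$ as $h\to0$. It equals $I=G$ wherever all the $a_j$ vanish.

The last window removes the remaining error. Choose $V(s,t)$, supported in that window, with $\int\Phi_0^{-1}bV\,dt=I$. Add $VY\Phi_0^{-1}$ to $k$, where $Y$ is a matrix that vanishes on $\cT$. The transition of $\tilde G$ across the window is a map from the Lie algebra of $\cG$ to $\cG$, with derivative the identity at $Y=0$. For small $h$, the inverse function theorem gives a compactly supported $Y(s)$ for which the final value is exactly $G(s)$. This proves the claim.

\medskip
\emph{Step 4: an invariant frame.} By Lemma \ref{lem4}, there are disjoint flow boxes $D\times[0,\tau_1]$ of $\omega H$ and a compact set $D'\subset\inte D$ that meets every orbit. Choose four disjoint subintervals of $[0,\tau_1]$ and divide each into $4M+1$ windows. These choices do not involve the solution. By Step 1, take an embedded solution $(\pi,c)$ that is controllable on every window.

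View $S^3$ as the unit quaternions. Its left-invariant frame $E=(E_1,E_2,E_3)$ commutes with $H$. Call $K:S^3\to\R^{m\times n}$ \emph{admissible} if $K\,D\pi=Dc$. Such gains exist because $\pi$ is an immersion. Differentiating \eqref{fbi} shows that, for every admissible $K$, the columns of $D\pi\,E$ solve $L_{\omega H}\delta=(A+BK)\delta$. By a \emph{frame} we mean an invertible matrix function whose first three columns are $D\pi\,E$. A frame on $S^3$ exists because all vector bundles over $S^3$ are trivial. We seek an admissible $K$ and a frame $\Phi$ on $S^3$ with
\begin{equation}\label{frame}
L_{\omega H}\Phi=(A+BK)\Phi .
\end{equation}

Start with any admissible gain. In each box, a frame that solves \eqref{frame} there reduces the linearization to the form of Step 3. Gains that vanish on $\cT$ correspond to changes of $K$ that preserve admissibility. Cover $D'$ by the slightly enlarged open squares $\mathcal O$ of a fine grid. Sort the squares into four classes by parity, so that squares of one class have disjoint closures. Assign one of the four subintervals $J$ to each class. The \emph{blocks} $\bar{\mathcal O}\times J$ are then disjoint. If the grid is fine enough, each square meets each orbit at most once, and Step 3 applies near its closure. Install the gain $k_0$ on every block, cutting it off just outside. Call the resulting admissible gain $K$.

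Choose a frame $\Phi$ on $S^3$ that satisfies \eqref{frame} on all the blocks. This is possible because the blocks are disjoint cubes and $\cG$ is connected, so maps from the blocks to $\cG$ extend to $S^3$. Define $R$ by
\begin{equation}\label{res}
L_{\omega H}\Phi=(A+BK+R)\Phi .
\end{equation}
Then $R\,D\pi=0$, and $R=0$ on the blocks.

Choose functions $\beta\in C_c^\infty(\mathcal O)$, one for each block, such that the sets $\{\beta=1\}$ cover $D'$. Extend each of them to be constant along orbits. Fix one block and replace $R$ by $(1-\beta)R$. Solve the modified equation \eqref{res} from the exit face of the block, with initial value $\Phi$, around the orbits to its entry face. The result is $\Phi\,G_1(s)$, with $G_1:\mathcal O\to\cG$ compactly supported. By Step 3, we can change $K$ inside the block so that this frame is carried to $\Phi$ at the exit face.

We obtain a smooth frame on $S^3$ that satisfies \eqref{res} with $(1-\beta)R$ in place of $R$. The gain on the other blocks is unchanged, and the residual still vanishes on all blocks. After every block has been used once, $R=0$. This proves \eqref{frame}.

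\medskip
\emph{Step 5: thickening.} Let $\Psi$ consist of the last $r$ columns of $\Phi$, and put
\[
\pi^0(w,y):=\pi(w)+\Psi(w)y,\qquad c^0(w,y):=c(w)+K(w)\Psi(w)y .
\]
For small $|y|$, the map $\pi^0$ is a diffeomorphism onto an open subset of $\cX$. Let $F$ be the field $f(\pi^0)+g(\pi^0)c^0$ written in the coordinates $(w,y)$, so that $(\pi^0,c^0)$ is a solution for $F$. By \eqref{fbi} and \eqref{frame}, the field $F-\omega H$ vanishes together with its first derivatives at $y=0$.

For small $\rho_1$, the linearization of this solution is controllable on the arc of duration $\tau$ centered at any point of $S^3\times\bar\BB_{\rho_1}$. Apply Lemma \ref{lem5}(a). For every field and every plant sufficiently $C^1$-close to $F$ and $(f,g)$, there is a solution near $S^3\times\bar\BB_{\rho_1}$ that is as $C^1$-close to $(\pi^0,c^0)$ as we wish. In particular, it embeds this set.

Let $\zeta$ be a cutoff equal to one on $\BB_1$ and supported in $\BB_2$. Then
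\[
F_\rho:=F+\zeta(y/\rho)(\omega H-F)
\]
tends to $F$ in $C^1$ as $\rho\to0$, and it equals $\omega H$ on $P=S^3\times\BB_\rho$. Fix $\rho$ and then $\delta_0$ so small that the previous paragraph applies to $F_\rho+\omega W$. Restrict the resulting solution to $P$. The set $P$ is invariant, and the orbit segments of duration $\tau$ in it are injective and uniformly close to those of $F$. Hence the solution is controllable. \qed

\section{Proof of Lemma \ref{lem3}}\label{appD}

On a principal circle bundle, write $[\psi]$ for the map that multiplies each fiber by $e^{i\psi}$, where $\psi$ is a function on the base. If $a$ is an equivariant diffeomorphism that covers $\bar a$, then
\begin{equation}\label{conj}
a^{-1}[\psi]a=[\psi\circ\bar a].
\end{equation}
The obvious path from the identity to $[\Lambda\psi]$ has length proportional to $\Lambda$. On a twisted bundle there is a much shorter one.

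\begin{lemma}\label{lem7}
Let $\Sigma$ be a connected orientable manifold of dimension $d\ge4$. Consider a principal circle bundle over $\Sigma$ with Euler number $\pm1$ on some two-sphere, and let $\psi\in C_c^\infty(\Sigma)$. For $\Lambda\ge2$, the map $[\Lambda\psi]$ is the time-one map of a circle-invariant field $V_t$. This field vanishes for $t$ near $0$ and $1$, is supported in a fixed compact set, and has $C^1$ norm $O(\log^2\Lambda)$ in space and time.
\end{lemma}

\begin{proof}
Let $\cA$ be the group of time-one maps of compactly supported, circle-invariant, time-dependent fields. By means of a connection, every compactly supported isotopy of $\Sigma$ lifts to one in $\cA$. Inside a coordinate ball choose a tube $\TT=S^1\times D^{d-1}$, with coordinates $(\vartheta,y)$, $|y|\le1$, and core circle $\gamma$. Since $d\ge4$, any homotopy between embedded circles can be perturbed to an isotopy with the same ends.

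\emph{There is $a\in\cA$ that equals $[2\vartheta]$ over $\TT$.} Insert the given sphere into the constant homotopy of $\gamma$. After a perturbation, this gives an isotopy from $\gamma$ to itself that sweeps a torus of Euler number $\pm1$. Extend it to an ambient isotopy and run it twice. The final map fixes $\gamma$ pointwise. Its normal derivative is a contractible loop, because $\pi_1(GL^+(d-1))=\mathbb Z/2$. By uniqueness of tubular neighborhoods, a further isotopy fixing $\gamma$ makes this map the identity on $\TT$.

Over $\TT$, the lift multiplies the fibers by a map $\TT\to S^1$. Along $\gamma$, this map is the clutching function of the bundle over the swept torus, so it has degree $\pm2$. Invert the lift if necessary, and compose it with $[\psi_0]$ for a suitable $\psi_0\in C_c^\infty(\Sigma)$. This gives $a$.

\emph{There is $b\in\cA$ with $\bar b(\TT)\subset\TT$ and $\vartheta\circ\bar b=2\vartheta$ on $\TT$.} Consider the solenoid embedding
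\[
(\vartheta,y)\mapsto\Big(2\vartheta,\ \tfrac12(\cos\vartheta,\sin\vartheta,0,\dots,0)+\tfrac14O(\vartheta)y\Big).
\]
Its core lies in the coordinate ball and is therefore isotopic to $\gamma$. By uniqueness of tubular neighborhoods, for a suitable loop $O$ of orthogonal matrices the embedding extends to the final map of a compactly supported isotopy. Let $b$ be a lift of this map.

It follows that $a_k:=b^{-k}ab^k$ equals $[2^{k+1}\vartheta]$ over $\TT$. Suppose first that $\psi$ is supported in $\inte\TT$. For $0\le\lambda\le\lambda_0$, with $\lambda_0$ small, let $h_\lambda\in\cA$ be the lift of $(\vartheta,y)\mapsto(\vartheta+\lambda\psi,y)$ given by a trivialization over $\TT$, extended by the identity. Then
\begin{equation}\label{comm}
h_\lambda^{-1}a_kh_\lambda a_k^{-1}=[2^{k+1}\lambda\psi].
\end{equation}
Over $\TT$ this follows from \eqref{conj}. Over the complement of $\TT$ both sides are the identity, because $a_k$ preserves that region and $h_\lambda$ fixes it pointwise.

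Write $\Lambda=2^{k+1}\lambda$ with $\lambda\le\lambda_0$ and $k=O(\log\Lambda)$. By \eqref{comm}, the map $[\Lambda\psi]$ is a product of $O(\log\Lambda)$ of the maps $a^{\pm1}$, $b^{\pm1}$, $h_\lambda^{\pm1}$. Their generating fields are bounded in $C^1$, have a common compact support, and may be taken to vanish near $t=0,1$. Running them consecutively within unit time gives the estimate.

A general $\psi$ is a finite sum of functions supported in small balls. Each ball can be moved into $\inte\TT$ by a fixed isotopy, so \eqref{conj} reduces this case to the previous one.
\end{proof}

We now prove Lemma \ref{lem3}. The Hopf flow makes $P=S^3\times\BB_\rho$ a circle bundle over $Q:=S^2\times\BB_\rho$. The base has dimension $n-1$, and the Euler number on a sphere $S_0:=S^2\times\{y_0\}$ is $\pm1$. Identify $\R^{n-1}$ with an open ball in $Q$ away from $S_0$, and trivialize the bundle over this ball.

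Let $U'$ be a bounded open neighborhood of $\Xi$ on whose closure $\alpha\ne0$. Extend $\alpha|_{U'}$ to a field on $Q$, still denoted by $\alpha$, that has isolated zeros and equals $\partial/\partial y_1$ near $S_0$. Apply Lemma \ref{lem4} in $U'$ to obtain $D$, $\chi$ and $\psi$. Let $U\supset\Xi$ be an open set on which $\chi=1$.

\medskip
\emph{Step 1: a connected transversal that contains $D$ and $S_0$.} Join a boundary point of each disc to $S_0$ by an embedded curve. Let the curve start within a slightly larger transverse disc and end within the hypersurface $\{y_1=\text{const}\}$ through $S_0$. The discs do not disconnect $Q$, and $\dim Q\ge3$. By general position, we may therefore take the curves to be disjoint, to avoid the zeros of $\alpha$, to meet $D\cup S_0$ only at their ends, and to be nowhere tangent to $\alpha$.

The union $C$ of $D$, $S_0$ and the curves is compact and connected. Near each of its points there is a function $h$ with $h=0$ and $L_\alpha h>0$ on $C$. A partition of unity preserves both conditions and gives one such function near all of $C$. Let $\Sigma$ be a connected, relatively compact open neighborhood of $C$ in the hypersurface $\{h=0,\ L_\alpha h>0\}$. It is orientable, has dimension $n-2$, and contains $S_0$, so Lemma \ref{lem7} applies to it. The set $\inte D$ is open in $\Sigma$, so $\psi\in C_c^\infty(\Sigma)$.

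For small $\tau$, the flow of $\alpha$ embeds $\Sigma\times[0,\tau]$ in $Q$. Fix $\sigma$ and $\varphi$ as in \eqref{coh}. Let $\hat\alpha$ be a circle-invariant lift of $\alpha$ that equals $(0,\alpha)$ over $U'$. Cut it off outside a compact subset of $Q$ that contains $U'$ and $\Sigma\times[0,\tau]$. The flow of $\hat\alpha$ identifies the bundle over $\Sigma\times[0,\tau]$ with $P|_\Sigma\times[0,\tau]$, where $\hat\alpha=\partial_t$.

\medskip
\emph{Step 2: two changes of coordinates.} The field
\[
X_\varepsilon:=(1-\chi)H+\varepsilon\hat\alpha
\]
equals $(0,\varepsilon\alpha)$ on $S^1\times U$. By \eqref{coh}, the map $[\varphi/\varepsilon]$ carries it to
\[
(1-\chi+L_\alpha\varphi)H+\varepsilon\hat\alpha=H+\varepsilon\big(\hat\alpha-\varepsilon^{-1}\psi\sigma H\big).
\]
The large term in the parentheses is confined to $P|_\Sigma\times[0,\tau]$. Its effect across this region is the map $[-\psi/\varepsilon]$.

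By Lemma \ref{lem7}, there is an equivariant isotopy $G_t$, $0\le t\le\tau$, from the identity to $[-\psi/\varepsilon]$, whose generator $V$ satisfies $\|V\|_{C^1}=O(\log^2\varepsilon)$. On $P|_\Sigma\times[0,\tau]$ define
\[
\Theta(\,\cdot\,,t):=\Big(G_t\circ\Big[\varepsilon^{-1}\psi\int_0^t\sigma\Big],\ t\Big).
\]
This map is the identity for $t$ near $0$ and $\tau$ and outside a compact set. It therefore extends to an equivariant diffeomorphism of $P$. It preserves $H$ and carries $\hat\alpha-\varepsilon^{-1}\psi\sigma H$ to $\hat\alpha+V$.

Hence $\Theta\circ[\varphi/\varepsilon]$ carries $X_\varepsilon$ to $H+W_\varepsilon$, where $W_\varepsilon:=\varepsilon(\hat\alpha+V)$ has compact support and $C^1$ norm $O(\varepsilon\log^2\varepsilon)$. The restriction of this diffeomorphism to $S^1\times U$ is the required embedding $j_\varepsilon$. \qed

\end{document}
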